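# The price of a large neighborhood in the Mizuno–Todd–Ye algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Mizuno–Todd–Ye method in the neighborhood $\mathscr D(\alpha)$ of feasible points whose $\delta$-proximity to the central path is at most $\alpha$. Each iteration takes the longest affine-scaling step inside $\mathscr D(\alpha)$, followed by one Newton corrector with exact line search on $\delta$. For $1\le\alpha\le\sqrt n$, the method reduces the gap of a monotone linear complementarity problem by a factor $\varepsilon$ in $O(\alpha\sqrt n\log(1/\varepsilon))$ iterations. We prove a matching lower bound for $\alpha\le c\sqrt n$, where $c>0$ is an absolute constant, and $\log 2\le\log(1/\varepsilon)\le 2^{\sqrt n}/\sqrt n$. The lower bound holds for linear programs, from suitable starting points on the central path. Thus the method keeps its $O(\sqrt n\log(1/\varepsilon))$ complexity only for bounded radii in this range, and at radius $c\sqrt n$ its worst case is of order $n\log(1/\varepsilon)$. Under strict complementarity, convergence is quadratic for every $\alpha\ge1$.

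*Keywords:* Linear programming; Interior-point algorithm; Predictor–corrector; Large neighborhood; Lower bound

## 1. Introduction

The predictor–corrector method of Mizuno, Todd and Ye (MTY) [10] alternates two Newton steps. The predictor follows the affine-scaling direction to the boundary of a neighborhood of the central path, and the corrector moves back towards the path. In a small neighborhood the method reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt nL)$ iterations, where $L=\log(1/\varepsilon)$. It also converges quadratically, both for linear programming (LP) and for monotone linear complementarity problems (LCP) with a strictly complementary solution [16].

Potra [13] asked whether the neighborhood can be enlarged while keeping both properties and only one corrector per predictor. He used the neighborhoods $\mathscr D(\alpha)$ defined by the proximity measure $\delta$ of [8], and gave a positive answer for radii below about $1.767$. For large radii a full corrector step may leave the positive orthant, so it has to be damped. The question is then how the complexity depends on the radius.

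The known bounds for large neighborhoods are weaker than those for small ones. First order predictor–corrector methods with the classical directions have $O(nL)$ bounds in $l_\infty$-type neighborhoods [3,7,14]. Better bounds were obtained by changing the directions: see [14] for higher order directions, [12] for a self-regular corrector, and [1] for a split Newton direction. A recent account is given in [9, Section 1.1]. Since large neighborhoods work well in practice, one may suspect that the loss comes from the analysis.

The existing lower bounds do not decide this. Todd and Ye [15] obtained $\Omega(n^{1/3})$ iterations for a constant gap reduction with long-step methods. Deza, Nematollahi and Terlaky [6] showed that the classical bound is nearly attained on redundant Klee–Minty cubes. Mut and Terlaky [11] obtained every exponent below $1/2$ for a variant of MTY. The exponential bounds of [2] involve an exponentially large $L$ and apply to small neighborhoods as well. None of these bounds exceeds order $\sqrt nL$.

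We determine the dependence on the radius when the corrector is damped by exact line search on $\delta$. The worst-case number of iterations is

$$\Theta(\alpha\sqrt n\,L)\qquad\text{for } 1\le\alpha\le c\sqrt n,\quad \log2\le L\le 2^{\sqrt n}/\sqrt n. \tag{1.1}$$

The upper bound (Theorem 4.3) holds for all monotone LCP. The lower bound (Theorem 6.5) holds already for LP, from a suitable point of the central path. Quadratic convergence under strict complementarity is retained (Theorem 4.4). For this method, therefore, Potra's question has a positive answer for every fixed radius and a negative answer for radii $\alpha\le c\sqrt n$ that tend to infinity, however slowly. We know of no earlier published proof that enlarging the neighborhood worsens the complexity of MTY.

The lower bound comes from a zigzag. Suppose that one product $x_is_i$ accounts for most of $\delta^2$, and that the corrector moves the pair $(x_i,s_i)$ along a chord of a hyperbola $x_is_i=\text{const}$. The line search stops near the midpoint, where the chord is tangent to another such hyperbola. The next predictor follows this tangent. If it is suitably oriented, it brings the pair back almost exactly to where it was. We construct a problem on which this can go on for $\Omega(\alpha^2)$ iterations, and can begin again whenever the logarithm of the gap has dropped by a fixed multiple of $\alpha/\sqrt n$.

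Two devices in the construction are borrowed. Repeated reflections produce many turns with few variables, as in Ben-Tal and Nemirovski [4]. Repeated variables serve as weights, like the redundant constraints of [6].

*Conventions.* As in [13], operations on vectors such as $xs$ and $\sqrt x$ are componentwise, and $e$ is the vector of ones. For $z=(x,s)$ we write $\mu(z)=x^{\mathrm T}s/n$. Data are real and arithmetic is exact. Except in Theorem 4.4, the constants in $O(\cdot)$ are absolute.

## 2. The predictor–corrector method with an arbitrary radius

The horizontal LCP (HLCP) with data $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$ is

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$

We assume that it is *monotone*: $Qu+Rv=0$ implies $u^{\mathrm T}v\ge0$. It is *skew-symmetric* if $Qu+Rv=0$ implies $u^{\mathrm T}v=0$, as is the case for LP.

Let $\mathscr F^0$ be the set of positive solutions of $Qx+Rs=b$, assumed nonempty. For each $\tau>0$ there is a unique *central point* $z\in\mathscr F^0$ with $xs=\tau e$, and it depends continuously on $\tau$. Put

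$$p=\frac{xs}{\tau},\qquad \psi(\lambda)=\lambda-2+\frac1\lambda,\qquad \delta^2(z,\tau)=\sum_{i=1}^n\psi(p_i)=\left\|\sqrt{\frac{\tau}{xs}}-\sqrt{\frac{xs}{\tau}}\right\|_2^2,$$

with $\delta=\infty$ if $z$ is not positive. The neighborhoods are

$$\mathscr D(\alpha)=\{(z,\tau):z\in\mathscr F^0,\ \tau>0,\ \delta(z,\tau)\le\alpha\}.$$

For $z>0$ the system

$$su+xv=a,\qquad Qu+Rv=0 \tag{2.1}$$

has a unique solution $w=(u,v)$. It is the *affine-scaling direction* if $a=-xs$, and the *centering direction* if $a=\tau e-xs$.

**Algorithm 1.** Given $\alpha\ge1$, $z^0\in\mathscr F^0$ and $\tau_0>0$ with $\delta(z^0,\tau_0)<\alpha$, repeat for $k=0,1,\dots$:

*(predictor step)* Compute the affine-scaling direction $w$ at $z^k$ and

$$\theta_k=\sup\{\hat\theta\in[0,1):(z^k+\theta w,(1-\theta)\tau_k)\in\mathscr D(\alpha)\ \text{ for all }\theta\in[0,\hat\theta]\}.$$

Set $\bar z^k=z^k+\theta_kw$ and $\tau_{k+1}=(1-\theta_k)\tau_k$. If $\theta_k=1$, stop.

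*(corrector step)* Compute the centering direction $\bar w$ at $(\bar z^k,\tau_{k+1})$. Let $\bar t$ minimize $\delta(\bar z^k+t\bar w,\tau_{k+1})$ over $t\in[0,1]$, and set $z^{k+1}=\bar z^k+\bar t\bar w$.

If the algorithm stops, then $\bar z^k$ solves the HLCP, and we set all later $\tau_j$ to zero. The steps are those of [13], except that $\bar t=1$ there.

## 3. Some technical results

For a solution of (2.1) write $q=uv/\tau$. Along the two steps the normalized products are

$$\text{predictor:}\quad p+\varphi q,\quad \varphi=\frac{\theta^2}{1-\theta};\qquad\quad \text{corrector:}\quad p(t)=(1-t)p+te+t^2q. \tag{3.1}$$

By continuity, a pair $(x_i,s_i)$ stays positive as long as its product does. On $\mathscr D(\alpha)$ we have

$$\frac1{\alpha^2+2}\le p_i\le\psi(p_i)+2\le\alpha^2+2,\qquad e^{\mathrm T}p\le\alpha^2+2n. \tag{3.2}$$

**Lemma 3.1** ([13, Lemma 3.1]). *Let $\Lambda=\|a/\sqrt{xs}\|_2^2$. The solution of (2.1) satisfies $\|uv\|_\infty\le\Lambda/4$, $\|uv\|_1\le\Lambda/2$ and $\|uv\|_2^2\le\Lambda^2/8$.*

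Here $\Lambda=\tau e^{\mathrm T}p$ for the predictor and $\Lambda=\tau\delta^2$ for the corrector.

For a single coordinate, put $y=x-s$, $r=x+s$ and $\dot y=u-v$. The first equation of (2.1) gives

$$u=\frac{a+x\dot y}{r},\qquad v=\frac{a-s\dot y}{r}. \tag{3.3}$$

Hence $uv=(a^2+ay\dot y-xs\dot y^2)/r^2$, and for $y\ne0$

$$|uv|\le \frac{a^2}{r^2}+|a|\,\Big|\frac{\dot y}{y}\Big|+xs\,\Big|\frac{\dot y}{y}\Big|^2 . \tag{3.4}$$

**Lemma 3.2.** *Algorithm 1 is well defined. If $\theta_k<1$, then $\delta(\bar z^k,\tau_{k+1})=\alpha$, $\bar t>0$ and $\delta(z^{k+1},\tau_{k+1})<\alpha$. Each $\tau_k$ is a continuous function of $(z^0,\tau_0)$.*

**Proof.** Along the predictor, $\delta^2$ is convex in $\varphi$ and starts below $\alpha^2$. So there is $\bar\varphi\in(0,\infty]$ such that $\delta<\alpha$ for $\varphi<\bar\varphi$ and $\delta>\alpha$ for $\varphi>\bar\varphi$. As $\delta$ is continuous with values in $[0,\infty]$, both $\bar\varphi$ and $\theta_k$ depend continuously on $(z^k,\tau_k)$.

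Along the corrector, $\delta^2$ is strictly convex in $t$. Indeed, $1/(x_is_i)$ is strictly convex in $(x_i,s_i)$, and $x^{\mathrm T}s$ is convex along $\bar w$ by monotonicity. The derivative at $t=0$ is $\sum_i\psi'(p_i)(1-p_i)<0$. Thus the minimizer is positive and unique, and hence continuous.

Finally, if a run stops with $\tau_j=0$, then $\tau_j$ and all later values are small for nearby runs. □

**Lemma 3.3.** *Let $p>0$ be a vector of any length with $\sum_i\psi(p_i)\le\alpha^2$, and let $\|g\|_\infty\le1/2$. Then*

$$\sum_i|\psi(p_i(1+g_i))-\psi(p_i)|\le2\alpha^2\|g\|_\infty+2\alpha\|g\|_2+4\|g\|_2^2 .$$

**Proof.** The $i$th difference equals $g_i(p_i-1/p_i)+g_i^2/(p_i(1+g_i))$. Use $|p_i-1/p_i|\le\psi(p_i)+2\sqrt{\psi(p_i)}$, $1/p_i\le\psi(p_i)+2$ and the Cauchy–Schwarz inequality. □

## 4. Polynomial complexity and quadratic convergence

A small product makes $\delta$ sensitive to the next predictor. We show that the corrector then leaves correspondingly more room.

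**Proposition 4.1.** *Let a corrector lead from $z$, with $\delta(z,\tau)=\alpha\ge1$, to $z^+$. Put $\gamma=\min\{1,\min_ip_i^+\}$. Then*

$$D:=\alpha^2-\delta^2(z^+,\tau)\ge\frac1{400\alpha^2\gamma^2}.$$

**Proof.** Consider the trial step $t=1/(2\alpha^2)$ and put $g=e+tq$. Lemma 3.1 gives $7/8\le g_i\le9/8$ and $\sum_i\psi(g_i)\le1/28$. The step is feasible, and $p(t)=(1-t)p+tg$. Moreover,

$$(1-t)\psi(p_i)+t\psi(g_i)-\psi(p_i(t))=\frac{t(1-t)(g_i-p_i)^2}{p_i\,g_i\,p_i(t)}=:J_i\ge0 .$$

Therefore $D\ge\frac12-\frac1{56}+\sum_iJ_i$. This suffices if $\gamma\ge1/4$, so assume that $\gamma=p_i^+<1/4$.

Suppose first that $p_i\le2\gamma$. Then $g_i-p_i\ge3/8$. By (3.2), $t\le3p_i/2$, so $p_i(t)\le3p_i$. Hence

$$J_i\ge\frac{t}{48p_i^2}\ge\frac1{384\alpha^2\gamma^2}.$$

Suppose now that $Z:=p_i/\gamma>2$. The derivative of $\delta^2$ along the corrector is nonpositive at $\bar t$. So $D$ is at least the amount by which $\delta^2(z,\tau)$ exceeds its linearization at $z^+$. By the convexity noted in Lemma 3.2, this is at least the corresponding amount for the single term $\tau/(x_is_i)$. Thus

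$$D\ge\frac1\gamma\Big(\frac1Z+\frac{x_i}{x_i^+}+\frac{s_i}{s_i^+}-3\Big)\ge\frac1\gamma\Big(\frac1Z+2\sqrt Z-3\Big)\ge\frac{0.3}\gamma\ge\frac{0.1}{\alpha^2\gamma^2},$$

where the last inequality uses $\gamma\ge1/(3\alpha^2)$. □

**Corollary 4.2.** *For $k\ge1$, the predictor at $z^k$ stays in $\mathscr D(\alpha)$ as long as $\varphi\|q\|_1\le1/(1600\alpha^2)$.*

**Proof.** Let $\gamma$ be as above for $z^+=z^k$. For such $\varphi$ we have $p+\varphi q\ge\gamma/2$. Since $|\psi'|\le4/\gamma^2$ on $[\gamma/2,\infty)$, the increase of $\delta^2$ is at most $1/(400\alpha^2\gamma^2)$. □

**Theorem 4.3.** *For every monotone HLCP and every $\alpha\ge1$, Algorithm 1 satisfies*

$$\theta_k\ge\frac1{30\,\alpha\sqrt{\alpha^2+2n}},\qquad k\ge1 .$$

*If $\alpha\le\sqrt n$, it reaches $\tau_k\le\varepsilon\tau_0$ within $2+52\,\alpha\sqrt n\log(1/\varepsilon)$ iterations, and $\mu(z^k)\le3\tau_k$.*

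**Proof.** By Lemma 3.1 and (3.2), $\|q\|_1\le(\alpha^2+2n)/2$. So the value $\varphi=1/(800\alpha^2(\alpha^2+2n))$ is admissible. The corresponding steplength satisfies $\theta\ge(1-\theta)\sqrt\varphi$, that is, $\theta\ge1/(1+\varphi^{-1/2})$. This gives the bound on $\theta_k$ and the iteration count. The last claim follows from (3.2). □

For the local analysis we use a known estimate ([5,16]; compare [13, Lemma 5.1]). Suppose that a monotone HLCP has a strictly complementary solution, and fix $m\ge1$ and $\tau_0>0$. Then there is $C$ such that the affine-scaling direction satisfies $\|uv\|_\infty\le C\tau^2$ whenever $z\in\mathscr F^0$, $\tau/m\le xs\le m\tau$ and $\tau\le\tau_0$.

**Theorem 4.4.** *If the HLCP has a strictly complementary solution, then for every $\alpha\ge1$ we have $\tau_{k+1}=O(\tau_k^2)$ and $\mu(z^{k+1})=O(\mu(z^k)^2)$. The constants depend on the problem, on $\alpha$ and on $\tau_0$.*

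**Proof.** By Corollary 4.2, $1-\theta_k\le1600\alpha^2\|q\|_1=O(\tau_k)$. By (3.2), $\mu(z^k)/\tau_k$ is bounded above and away from zero. □

## 5. A family of linear programs

Fix $A=100$ and $\nu=10^{-6}$. Let $K$ be a large constant, to be chosen last, and assume

$$\alpha\ge K,\qquad W=\lceil K\alpha^2\rceil,\qquad n\ge KW. \tag{5.1}$$

From now on $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly in $\alpha$, $n$ and the points considered. The constants in $O(\cdot)$ do not depend on $K$, and all statements are for sufficiently large $K$. Put

$$d=\lfloor\sqrt n\rfloor,\qquad h=\sqrt{W/n},\qquad \kappa=\big(\alpha\sqrt W/n\big)^{1/2}.$$

Then

$$h=o(1),\qquad \frac{\kappa^2}{h^2}=\frac{\alpha}{\sqrt W}=o(1),\qquad \frac{\kappa^2}{h}=\frac\alpha{\sqrt n}.$$

Divide the $n$ indices into $d+3$ blocks, of sizes $n_j$:

- blocks $1,\dots,d$, called the *folds*, have size one;
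- block $B=d+1$ has size $W$;
- block $\ell=d+2$ has size one, and is the pair that will zigzag;
- block $H=d+3$ has size $N=n-W-d-1=n(1-o(1))$.

Let $c_j=2^{d+1-j}h$ for $j\le d+1$, let $c_H=0$, and define $c_\ell>0$ by

$$\log\cosh c_\ell=\tfrac12\log(1+W/N)+\tfrac12\kappa^2(A^2-1-\nu). \tag{5.2}$$

Put $C_j=c_1+\dots+c_j$. For $i$ in block $j$ and $i'$ in block $j'$, set

$$M_{ii'}=\operatorname{sign}(j-j')\,\frac{\exp(-|C_j-C_{j'}|)}{\sqrt{n_jn_{j'}}},\qquad b_i=\frac{\exp(-C_j)}{\sqrt{n_j}} .$$

Our problem is

$$xs=0,\qquad x-Ms=b,\qquad x,s\ge0. \tag{5.3}$$

It is skew-symmetric because $M^{\mathrm T}=-M$. It is strictly feasible because $b>0$.

To obtain an LP in standard form, minimize $b^{\mathrm T}s$ subject to $x-Ms=b$ and $x,s\ge0$. If $(x,s)$ is feasible, then $(s,x)$ is a feasible dual slack. A run of Algorithm 1 on (5.3) with radius $\alpha$ is therefore also a run on this LP, which has $2n$ variables, with radius $\sqrt2\alpha$ and every product repeated twice.

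Call $(z,\tau)\in\mathscr D(\alpha)$ *regular* if $\mu(z)=\tau$ and $x,s$ are constant on each block. By uniqueness, central points are constant on blocks, and so are both directions at a regular point. Since $u^{\mathrm T}v=0$, both steps preserve $\mu(z)=\tau$. Thus every point traversed from a central start is regular.

We index $x,s,p,q$ by blocks when convenient. Put

$$X_j=\sqrt{n_j}\,x_j,\quad S_j=\sqrt{n_j}\,s_j,\quad P_j=X_jS_j,\quad \Gamma_j=\sum_{i\ge j}P_i,\quad \sigma_j=\tfrac12\log\frac{\Gamma_j}{\Gamma_{j+1}} .$$

**Lemma 5.1.** *On the strictly feasible points that are constant on blocks, there are smooth functions $\omega_j$ and $\omega_j'>0$ such that*

$$\omega_1=-\tfrac12\log\Gamma_1-c_1,\qquad X_j-S_j=2\sqrt{\Gamma_j}\sinh\omega_j, \tag{5.4}$$

$$\log\cosh\omega_j'=\log\cosh\omega_j+\sigma_j,\qquad \omega_{j+1}=\omega_j'-c_{j+1}\qquad(j<H). \tag{5.5}$$

**Proof.** Define the positive numbers

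$$\xi_j=\exp(-C_j)\Big(1+\sum_{i<j}\exp(C_i)S_i\Big),\qquad \pi_j=\exp(C_j)\sum_{i\ge j}\exp(-C_i)S_i .$$

The linear equations in (5.3) say that $X_j-S_j=\xi_j-\pi_j$. Also

$$\xi_{j+1}=\exp(-c_{j+1})(\xi_j+S_j),\qquad \pi_{j+1}=\exp(c_{j+1})(\pi_j-S_j).$$

Hence $\xi_{j+1}\pi_{j+1}=\xi_j\pi_j-P_j$. Since $\xi_H\pi_H=P_H$, we get $\xi_j\pi_j=\Gamma_j$.

Take $\omega_j=\frac12\log(\xi_j/\pi_j)$ and $\omega_j'=\omega_{j+1}+c_{j+1}$. Then (5.4) holds. The numbers $\xi_j+S_j$ and $\pi_j-S_j$ equal $\sqrt{\Gamma_{j+1}}\exp(\pm\omega_j')$. Their difference is $X_j+S_j>0$, so $\omega_j'>0$. Their sum is $\xi_j+\pi_j$, which gives (5.5). □

Let $T=-\frac12\log(n\tau)$. For $0\le m<2^d$, the $m$th *window* is the range of $\tau$ in which

$$\zeta:=\frac{T-(2m+1)h}{\kappa}\in[-2A,2A].$$

The windows are disjoint. At a regular point in a window we use the quantities

$$E=\frac{\sqrt W}{\alpha}(1-p_B),\qquad f=\frac{x_\ell-s_\ell}{\alpha\sqrt\tau},\qquad G=\delta^2-\psi(p_\ell).$$

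From $\delta\le\alpha$ we get $p_B=1+O(\alpha/\sqrt W)$ and $p_H=1+O(\alpha/\sqrt n)$. Hence $\Gamma_j=n\tau(1+o(1))$ for all $j$. Block $B$ contributes $\alpha^2E^2/p_B$ to $G$, so $|E|\le1+o(1)$.

For a fold $j$, let $\rho_j$ be the distance from $T$ to the nearest odd multiple of $c_j$, and put $\beta_j=1+1/\rho_j$. In a window $\rho_j\ge h/2$.

For each integer $k\ge0$, at most $k+1$ folds have $\rho_j<2^kh$. Indeed, at most $k$ folds have $c_j\le2^kh$, and the odd multiples of the remaining $c_j$ are distinct multiples of $2^{k+1}h$. Summing over $k$, and then using (3.2), we obtain

$$\sum_{j\le d}\frac1{\rho_j}\le\frac8h,\qquad \sum_{j\le d}(1+p_j)\beta_j=O\Big(d+\frac{\alpha^2}h\Big)=O(\alpha\sqrt n). \tag{5.6}$$

**Lemma 5.2.** *At a regular point in a window the following hold.*

(i) $f=\zeta^2-A^2+1+\nu-E+o(1)$.

(ii) *The affine-scaling direction has $u_\ell-v_\ell=(\alpha\sqrt\tau/\kappa)(\zeta+o(1))$, and $|q_j|=O(p_j\beta_j^2)$ for $j\le d$.*

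(iii) *The centering direction has $u_\ell-v_\ell=\alpha\sqrt\tau\,(E+o(1))$, and $|q_j|=O((1+p_j)\beta_j\alpha/\sqrt n)$ for $j\le d$.*

**Proof.** (i) Define $\omega_1^\circ=T-c_1$ and $\omega_{j+1}^\circ=|\omega_j^\circ|-c_{j+1}$ for $j\le d$. These are iterated tent maps of $T$. By induction, $|\omega^\circ_j|=\rho_j$ for $j\le d$, and $\omega_B^\circ=\varsigma\kappa\zeta$ with $\varsigma=\prod_{j\le d}\operatorname{sign}\omega_j^\circ$.

By convexity of $\log\cosh$,

$$0\le\omega_j'-|\omega_j|\le\sigma_j\coth|\omega_j|.$$

For a fold, $\sigma_j=O(p_j/n)$. Let $j\le B$, and suppose that $|\omega_i-\omega_i^\circ|\le\rho_i/2$ for all $i<j$. Then $\coth|\omega_i|\le2\beta_i$, and (5.6) gives

$$|\omega_j-\omega_j^\circ|\le2\sum_{i<j}\sigma_i\beta_i=O(\alpha/\sqrt n)=o(\kappa).$$

Since $\kappa=o(h)$, the induction continues up to $j=B$. Thus $\omega_B=\varsigma\kappa(\zeta+o(1))$.

Next,

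$$\frac{P_B}{\Gamma_\ell}=\frac{Wp_B}{Np_H+p_\ell}=\frac WN\Big(1-\frac\alpha{\sqrt W}(E+o(1))\Big),$$

so $\sigma_B=\frac12\log(1+W/N)-\frac12\kappa^2(E+o(1))$. By (5.2) and (5.5),

$$\log\cosh\omega_B'-\log\cosh c_\ell=\tfrac12\kappa^2\big(\zeta^2-A^2+1+\nu-E+o(1)\big).$$

Both $\omega_B'$ and $c_\ell$ are $h(1+o(1))$. By the mean value theorem, the left side is therefore $h\omega_\ell(1+o(1))$. Now (i) follows from (5.4) and $\kappa^2/h=\alpha/\sqrt n$.

(ii) Let a dot denote differentiation along the direction, and put $y_j=X_j-S_j$. Lemma 5.1 gives

$$\dot\omega_{j+1}\tanh\omega_j'=\dot\omega_j\tanh\omega_j+\dot\sigma_j,\qquad \dot y_j=2\sqrt{\Gamma_j}\,\dot\omega_j\cosh\omega_j+\frac{\dot\Gamma_j}{2\Gamma_j}\,y_j. \tag{5.7}$$

For affine scaling, $\dot P_j=-P_j$. Hence $\dot\sigma_j=0$, $\dot\omega_1=1/2$ and $|\dot\omega_j|\le1/2$. From (5.5) and (5.6),

$$1\le\frac{\tanh^2\omega_j'}{\tanh^2\omega_j}\le1+\frac{2\sigma_j}{\omega_j^2},\qquad \sum_{j\le d}\frac{\sigma_j}{\omega_j^2}=O\Big(\frac{\alpha^2}{nh^2}\Big)=o(1).$$

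It follows that $\dot\omega_B=\varsigma(1+o(1))/2$ and $\dot\omega_\ell=\kappa(\zeta+o(1))/(2h)$. Then (5.7) gives the formula for $\dot y_\ell=u_\ell-v_\ell$. For a fold it gives $\dot y_j/y_j=O(\beta_j)$. The bound on $q_j$ follows from (3.4) and $r^2\ge4xs$.

(iii) Now $\dot P_j=n_j\tau(1-p_j)$. By the Cauchy–Schwarz inequality, $\sum_jn_j|1-p_j|\le\alpha\sqrt n$. So $\dot\Gamma_j/\Gamma_j=O(\alpha/\sqrt n)$, while $\dot\Gamma_1=0$. We have

$$2\dot\sigma_j=\frac{\dot P_j}{\Gamma_j}-\frac{P_j}{\Gamma_j}\,\frac{\dot\Gamma_{j+1}}{\Gamma_{j+1}} .$$

This is $O((1+p_j)/n)$ for a fold, and $\kappa^2(E+o(1))$ for $j=B$.

For a fold, (5.7) gives $|\dot\omega_{j+1}|\le|\dot\omega_j|+2\beta_j|\dot\sigma_j|$. By (5.6), $\dot\omega_j=O(\alpha/\sqrt n)=o(\kappa)$ for $j\le B$. Consequently $\dot\omega_\ell=\kappa^2(E+o(1))/(2h)$, which yields the formula for $\dot y_\ell$.

Finally, a fold has $\dot y_j/y_j=O(\beta_j\alpha/\sqrt n)$ and $\tau/y_j^2=O(\beta_j^2/n)$. Apply (3.4), using $1+p_j=O(\alpha^2)$ and $\beta_j\alpha/\sqrt n=o(1)$. □

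The next two lemmas describe the two steps inside a window. Bars denote values at the end of a predictor.

**Lemma 5.3.** *A line segment of regular points cannot cover a $\zeta$-interval of length $3$ inside a window.*

*Suppose a predictor starts at a regular point with $|\zeta|\le2A-3$ and ends at $\zeta+\Delta$. Then*

$$\theta=2\kappa\Delta(1+o(1)),\qquad \bar f=f+2\zeta\Delta+o(1),\qquad \bar E=E+\Delta^2+o(1). \tag{5.8}$$

*Moreover, $\bar E-E=O(\Delta^2)$ and $\bar G-G=O(\alpha^2\Delta^2)$. The contribution of the folds and block $H$ to $G$ changes by $o(\alpha^2)$.*

**Proof.** Suppose a segment covers an interval of length $3$. Take the second difference of $f$ over the two ends and the midpoint in $\tau$. It is $o(1)$, because $f\sqrt\tau$ is affine in $\tau$ and $\tau$ changes by a factor $1+o(1)$. By Lemma 5.2(i) and $|E|\le1+o(1)$, it is at least $9/2-4-o(1)$. This is a contradiction.

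So $\Delta\le3$. The formulas (5.8) follow in turn from $1-\theta=\exp(-2\kappa\Delta)$, Lemma 5.2(ii) and Lemma 5.2(i).

The relative changes of the products are $g_i=\varphi q_i/p_i$, with $\varphi=O(\kappa^2\Delta^2)$. Lemma 3.1 gives $|q_B|\le n/(2W)$ and $|q_H|\le n/(2N)$. Over the coordinates of the folds and of $H$, Lemma 5.2(ii) and (5.6) give

$$\|g\|_\infty=O(\kappa^2\Delta^2/h^2)=o(\Delta^2),\qquad \|g\|_2^2=O\big(\kappa^4\Delta^4(n+h^{-4})\big)=o(\alpha^2\Delta^4).$$

On $B$ we have $g_i=O(\alpha\Delta^2/\sqrt W)$. The remaining claims follow from the definition of $E$ and Lemma 3.3. □

**Lemma 5.4.** *Let $E(t)$ and $G(t)$ be the values along the centering direction from a regular point in a window. Fix constants $\eta,E_1\in(0,1)$.*

(i) *$E(t)=(1-t)E+o(1)\,t^2$ for $0\le t\le1$.*

(ii) *All variables outside block $\ell$ stay positive on $[0,1-\eta]$, and $G(1-\eta)\le(\eta+o(1))\alpha^2$.*

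(iii) *If $q_\ell\le0$ and $E\ge E_1$, then $G$ is convex and $G'<0$ on $[0,1-\eta]$.*

**Proof.** Lemma 3.1 gives $|q_B|\le\alpha^2/(2W)$ and $|q_H|\le\alpha^2/(2N)$. With (3.1) this proves (i).

Write $p_i(t)=((1-t)p_i+t)(1+g_i)$. For $t\le1-\eta$, Lemma 5.2(iii) gives $|g_j|=O(\beta_j\alpha/(\eta\sqrt n))$ for the folds. Using (5.6) and the bounds on $q_B,q_H$, we get $\|g\|_\infty=o(1)$ and $\|g\|_2=o(\alpha)$ outside block $\ell$. Since $\psi((1-t)p_i+t)\le(1-t)\psi(p_i)$, Lemma 3.3 proves (ii).

By skew-symmetry, the coefficient of $t^2$ in the sum of the $p_i(t)$ outside block $\ell$ is $-q_\ell\ge0$. The terms $1/p_i(t)$ are convex as well. So $G$ is convex on $[0,1-\eta']$, where $\eta'=\eta^2E_1^2/2$. For $t\le1-\eta$, parts (i) and (ii) give

$$G(t)\ge(\eta^2E_1^2-o(1))\alpha^2>G(1-\eta').$$

Hence $G'(t)<0$. □

## 6. The lower bound

We run Algorithm 1 on (5.3) from a central point. We first show that an iterate at $\zeta=-A-1$ starts a long zigzag, whatever happened in earlier windows. We then use continuity to add up the delays.

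Until Theorem 6.5, the letters $x,s,u,v$ denote the components in block $\ell$ divided by $\sqrt\tau$. Thus $p=xs$, $q=uv$ and $x-s=\alpha f$. For a corrector, (3.3) and (3.4) hold with

$$a=1-p,\qquad \dot y=\alpha(E+o(1)). \tag{6.1}$$

All predictors below start in a window with $-A-7\le\zeta\le-A+1$. By (2.1) they satisfy

$$\frac{\bar x}x+\frac{\bar s}s=\sqrt{4+\varphi}=2+o(1),\qquad \frac{\bar x}x\cdot\frac{\bar s}s=\frac{\bar p}p. \tag{6.2}$$

They have $u<0$, by (3.3) and Lemma 5.2(ii). Hence

$$\frac{\bar x}x\le1+o(1),\qquad (1-o(1))\frac{\bar x}x\le\frac{\bar p}p\le1+o(1). \tag{6.3}$$

**Lemma 6.1.** *If $k\ge3$ and $z^k$ has $\zeta=-A-1$ in some window, then $\delta(z^k,\tau_k)=o(\alpha)$, and $p\le2$ at $z^k$.*

**Proof.** By Lemma 5.3, the iterates $z^{k-2},z^{k-1},z^k$ all have $-A-7\le\zeta\le-A-1$. Each is the result of a corrector. In this range Lemma 5.2(i) gives $2A\le f\le14A+52$. With (3.2), this implies

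$$x\ge2A\alpha,\qquad s\le\alpha/A,\qquad x+s\le15A\alpha. \tag{6.4}$$

By (3.4) and (6.1), a corrector in this range has $|q|\le(1+p)/A$. We record three consequences.

(a) *The corrector ends with $\delta^2\le6\alpha^2/A$.* The product $p(t)$ is positive up to $t=1-2/A$. At that value, $1-3/A\le p(t)\le1+3p/A$. By Lemma 5.4(ii), this trial step gives $\delta^2\le(5/A+o(1))\alpha^2$.

(b) *If it starts with $p\le3$, it ends with $\delta=o(\alpha)$.* Now $p(t)$ is positive on $[0,1]$ and lies in $[0.4,4]$ for $t\ge1/2$. So Lemma 5.4(ii) bounds the minimum of $\delta^2$ by $(\eta+o(1))\alpha^2$, for every fixed $\eta\in(0,1/2)$.

(c) *If it starts with $E\ge1/2$, it ends with $p^+\le2$.* This is clear from (3.1) if $p\le1$. If $p>1$, then (3.3) gives

$$u\ge\frac{x(\dot y-s)}{x+s},\qquad -v\ge\frac{s\dot y}{x+s}.$$

By (6.4), $q\le-4\eta p$ for an absolute constant $\eta\in(0,1/2)$. If $\bar t\ge1-\eta$, then $p^+\le\eta p+1-\eta p=1$. Otherwise $\bar t$ is an interior minimizer, so

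$$G'(\bar t)+\psi'(p^+)\,p'(\bar t)=0. \tag{6.5}$$

Here $p'(\bar t)<0$, and $G'(\bar t)<0$ by Lemma 5.4(iii). Thus $\psi'(p^+)<0$, which means $p^+<1$.

Now consider the predictor from $z^{k-2}$ or from $z^{k-1}$. By (a), it starts with $\delta^2\le0.06\alpha^2$. By (6.3) and (6.4), $p/8\le\bar p\le(1+o(1))p$, so $\psi(\bar p)\le8(\psi(p)+2)$.

By Lemma 5.3, the blocks other than $B$ therefore contribute at most $(0.48+o(1))\alpha^2$ to the final value $\delta^2=\alpha^2$. Hence $\bar E^2\ge1/2$. Since $\bar E\ge E-o(1)\ge-1/4$, we get $\bar E\ge1/2$.

By (c), $p\le2$ at $z^{k-1}$ and at $z^k$. In particular $p\le3$ at $\bar z^{k-1}$, and (b) completes the proof. □

Put $E_0=(1+\nu)^2/(4A^2)$.

**Lemma 6.2.** *Under the hypothesis of Lemma 6.1, the point $\bar z^{k+1}$ satisfies*

$$|\zeta+A|\le0.01,\quad E=E_0+o(1),\quad G=(E_0^2+o(1))\alpha^2,\quad p<1,\quad \frac{1.9}\nu\le\alpha s\le\frac{2.1}\nu .$$

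**Proof.** We follow three steps of the algorithm.

*The predictor from $z^k$.* It starts with $E=o(1)$ and $f=2A+2+\nu+o(1)$. As $\bar E\le1+o(1)$, (5.8) gives $\Delta\le1+o(1)$ and $\bar f\ge\nu-o(1)$. So $\bar x/x$ is bounded away from zero, and (6.3) gives $\psi(\bar p)=O(\psi(p)+1)=o(\alpha^2)$.

The value $\delta^2=\alpha^2$ must therefore be due to block $B$, up to $o(\alpha^2)$. Hence

$$\bar E=1+o(1),\qquad \Delta=1+o(1),\qquad \bar f=\nu+o(1).$$

At $z^k$ we have $\alpha s\le2/f$. By (6.2), $\lambda:=\alpha\bar s\le2/A$. Thus $\bar x=\alpha(\nu+o(1))$ and $\bar p=\nu\lambda+o(1)$.

*The corrector at $\bar z^k$.* By (3.3) and (6.1),

$$u=\alpha(1+o(1)),\qquad \alpha v=\frac{1-\lambda-\nu\lambda}{\nu}+o(1).$$

Both are positive, and $p(t)$ lies between two positive constants for $1/2\le t\le1$. As in (b) above, the corrector ends with $\delta=o(\alpha)$. By Lemma 5.4(i), this forces $\bar t=1-o(1)$. So $z^{k+1}$ has $\zeta=-A+o(1)$, $E=o(1)$ and

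$$x=\alpha(1+\nu+o(1)),\qquad \alpha s=\frac{1-\lambda}\nu+o(1).$$

*The predictor from $z^{k+1}$.* By (6.2), $\bar s=O(1/\alpha)$, so $\bar f\ge-o(1)$. Then (5.8) gives $\Delta\le(1+\nu)/(2A)+o(1)$. By Lemma 5.3, $\bar G=(\Delta^4+o(1))\alpha^2$, and hence $\psi(\bar p)\ge\alpha^2/2$.

Since $\bar p=O(1)$, this implies $\bar p\le2/\alpha^2$. By (6.3) and (6.2), $\bar x/x=o(1)$ and $\bar s/s=2+o(1)$. Thus $\bar f=o(1)$ and $\Delta=(1+\nu)/(2A)+o(1)$. All the claims follow. □

Call a predicted point *trapped* if

$$|\zeta+A|\le1,\qquad \frac{E_0}2\le E\le2E_0,\qquad G\le\frac{\alpha^2}{20},\qquad p<1,\qquad \frac1\nu\le\alpha s\le\frac4\nu .$$

**Lemma 6.3.** *Let $D$ be the decrease of $G$ in the corrector at a trapped point. Then $D\ge0$. The next predicted point has $\bar p<1$, and it differs from the trapped point by*

$$\bar\zeta-\zeta=O(\alpha^{-2}),\quad \bar E-E=O(\alpha^{-2}),\quad \bar G-G=-D+O(\alpha^{-2}),\quad \log\frac{\bar s}s=O\Big(\frac{D+1}{\alpha^2}\Big).$$

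**Proof.** Since $\psi(p)\ge0.95\alpha^2$, we have $p\le2/\alpha^2$ and $x\le2\nu/\alpha$. By (6.1), $s\dot y\ge12$ and $0<x\dot y\le1$. So (3.3) shows that $u$ and $-v$ are positive and of exact order $\alpha$, and that

$$-q\le2\dot y/s\le\alpha^2/100 .$$

The product $p(t)=p+(1-p)t+qt^2$ must stay positive. Therefore

$$\bar t=O(\alpha^{-2}),\qquad p^+=O(\alpha^{-2}),\qquad x^+,s^+=O(1/\alpha).$$

By Lemma 5.4(iii), $G$ is convex and decreasing on $[0,1/2]$. Thus $0\le\bar t\,|G'(\bar t)|\le D$.

The maximum of $p(t)$ is at least $(1-p)^2/(4|q|)\ge20/\alpha^2$, and is less than one. At the maximizer, $\delta^2\le\alpha^2/20+\alpha^2/20$. Hence $\psi(p^+)\le\alpha^2/10$, which gives $p^+\ge8/\alpha^2\ge4p$.

The minimizer $\bar t$ is interior, so (6.5) applies and yields

$$0\le\varrho:=-\frac{\bar t\,p'(\bar t)}{p^+}=\frac{\bar t\,|G'(\bar t)|\,p^+}{1-(p^+)^2}=O\Big(\frac D{\alpha^2}\Big).$$

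Since $p'(\bar t)=us^+ +vx^+$, we have $x/x^+ +s/s^+=2+\varrho$. As $s/s^+>1>x/x^+$, the ratio $s/s^+$ is the larger root of

$$Z^2-(2+\varrho)Z+p/p^+=0. \tag{6.6}$$

In the following predictor, $x_\ell$ and $s_\ell$ stay positive and at most double. So their difference changes by $O(\sqrt\tau/\alpha)$. Lemma 5.2(ii) then gives $\theta=O(\kappa/\alpha^2)$, and hence $\Delta=O(\alpha^{-2})$. The claims about $\zeta$, $E$ and $G$ follow from Lemmas 5.3 and 5.4(i).

By (6.3), $\bar p=O(\alpha^{-2})$. Both predicted points have $\delta=\alpha$, so

$$\psi(\bar p)-\psi(p)=G-\bar G=D+O(\alpha^{-2}).$$

It follows that $\bar p\le2/\alpha^2\le p^+/4$ and $\bar p/p=1+O((D+1)/\alpha^2)$. By (6.2) and (6.3), $\bar s/s^+$ is the larger root of

$$Z^2-\sqrt{4+\varphi}\,Z+\bar p/p^+=0. \tag{6.7}$$

In both (6.6) and (6.7) the sum of the roots is at least $2$ and their product lies in $[0,1/4]$. On this range the larger root is at least one and is a Lipschitz function of the coefficients. The coefficients differ by $O((D+1)/\alpha^2)$, which proves the last claim. □

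**Proposition 6.4.** *There is an absolute constant $c_0>0$ such that, under the hypothesis of Lemma 6.1, the points $\bar z^{k+1+j}$ are trapped for all integers $0\le j\le c_0\alpha^2$.*

**Proof.** The case $j=0$ is Lemma 6.2. Suppose the first $j\le c_0\alpha^2$ of these points are trapped, and sum the estimates of Lemma 6.3 over them. At $\bar z^{k+1+j}$ we get $p<1$ and

$$|\zeta+A|\le0.01+O(c_0),\qquad E=E_0+O(c_0)+o(1),\qquad G\le(E_0^2+o(1))\alpha^2 .$$

On the other hand, block $B$ alone gives $G\ge(E^2-o(1))\alpha^2$. So the sum of the decreases $D$ is at most

$$(E_0^2-E^2+o(1))\alpha^2=(O(c_0)+o(1))\alpha^2 .$$

The total change of $\log s$ is therefore $O(c_0)+o(1)$. If $c_0$ is small and $K$ is large, $\bar z^{k+1+j}$ is trapped. □

We now fix $K$ large enough for all the preceding statements and prove the main result.

**Theorem 6.5.** *There is an absolute constant $c>0$ with the following property. Whenever $1\le\alpha\le c\sqrt n$, there is a strictly feasible skew-symmetric HLCP of size $n$ such that, for every $\varepsilon$ with*

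$$\log2\le\log(1/\varepsilon)\le2^{\sqrt n}/\sqrt n,$$

*Algorithm 1, started at a suitable central point, needs at least $c\,\alpha\sqrt n\log(1/\varepsilon)$ iterations to reach $\mu(z^k)\le\varepsilon\mu(z^0)$. The same count is needed, with radius $\sqrt2\alpha$, on a linear program in standard form with $2n$ variables.*

**Proof.** Construct (5.3) for the radius $\max\{\alpha,K\}$. Condition (5.1) holds if $c$ is small, and

$$1/\sqrt n\le h\le\sqrt{2K^3}\,\alpha/\sqrt n .$$

Put $L=\log(1/\varepsilon)$ and $m=\lfloor L/(4h)\rfloor$. For small $c$ we have $8\le m\le2^d$ and $m\ge L/(8h)$. The windows $0,\dots,m-1$ lie in the range $\varepsilon/n<\tau<1/n$.

We use only central starts with $\tau_0\le1/n$. Since $\mu(z^k)=\tau_k$, such a run has not reached its target while $\tau_k>\varepsilon/n$.

By the first assertion of Lemma 5.3, the run from $\tau_0=1/n$ has an iterate in each of these windows. This remains true if $\alpha<K$, because $\mathscr D(\alpha)\subset\mathscr D(K)$. So that run takes at least $m$ iterations, which proves the bound for $\alpha<K$.

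Let $\alpha\ge K$, and let $\tau_i^*$ be the value of $\tau$ at $\zeta=-A-1$ in window $i$. Define

$$k_i=\max\{k:\ \tau_k\ge\tau_i^*\text{ for some central start with }\tau_0\le1/n\}.$$

These numbers are finite by Theorem 4.3. They are nondecreasing in $i$, and $k_3\ge3$ by the preceding paragraph.

Fix $3\le i<m-1$. By Lemma 3.2, $\tau_{k_i}$ is a continuous function of $\tau_0$. It is at least $\tau_i^*$ for some $\tau_0\le1/n$, and it is less than $\tau_i^*$ for $\tau_0=\tau_i^*$. So some admissible start has $\tau_{k_i}=\tau_i^*$ exactly.

By Proposition 6.4, that run stays in window $i$ for at least $c_0\alpha^2$ further iterations. Hence $k_{i+1}\ge k_i+c_0\alpha^2$, and

$$k_{m-1}\ge(m-4)c_0\alpha^2\ge\frac{c_0\alpha^2L}{16h}\ge\frac{c_0}{16\sqrt{2K^3}}\;\alpha\sqrt n\,L .$$

A run attaining $k_{m-1}$ proves the bound. The statement about linear programs follows from the reformulation given after (5.3). □

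Theorems 4.3 and 6.5 together give (1.1). The lower bound is a worst-case statement: its constant is very small, and its starting point depends on $\varepsilon$ and is found by a continuity argument. The proof uses the longest predictor step and a single corrector with exact line search on $\delta$. We do not know whether (1.1) remains valid with two correctors per iteration, or with a predictor that stops at a fixed fraction of the longest step.
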